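# A Polynomial-Time Multilevel Cut Method for Stochastic Convex Programs with a Fixed Number of Stages

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a sampling algorithm for stochastic convex programs with $T$ stages, at most $n$ variables per stage, relatively complete recourse and Lipschitz recourse functions. The stages may be dependent, and neither smoothness nor strong convexity is assumed. Let $\Lambda$ bound the product of Lipschitz constant and diameter at each stage. For fixed $T$, the algorithm finds a $\rho$-optimal first stage decision with any prescribed probability from an expected $\tilde O(n^{T-2}\Lambda^2/\rho^2)$ conditional samples. In the oracle model, its work per sample is at most one last stage solve and a polynomial in $n$ and logarithmic terms. The degree of this polynomial does not depend on $T$. The published general bounds known to us grow as $\rho^{-2(T-1)}$. For fixed $T\ge3$ and $\rho\le10^{-T}\Lambda/\sqrt n$, unlimited computation cannot reduce our sample size by more than logarithmic factors. A variant based on the volumetric center method uses $\tilde O(n^{2T-3}\Lambda^2/\rho^2)$ samples and, for fixed $T$, has parallel time polynomial in $n$ and the logarithmic terms.

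**Key Words:** Stochastic Programming, Multistage Recourse, Multilevel Monte-Carlo, Cutting Plane Methods, Volumetric Center

## 1 Introduction

We study the multistage stochastic convex program (MSCP) given, for $t=1,\dots,T-1$, by

$$
\begin{aligned}
V_t(x,\xi_{[t]})&=\min_y\{c_t(x,y,\xi_{[t]})+Q_t(y,\xi_{[t]}) \mid (x,y)\in Z_t(\xi_{[t]})\},\\
Q_t(y,\xi_{[t]})&=E[V_{t+1}(y,\xi_{[t+1]})\mid \xi_{[t]}].
\end{aligned}
$$

Here $\xi_{[t]}=(\xi_1,\dots,\xi_t)$ is the history of a random process, $x$ is the previous decision and $y$ is the current one. The costs $c_t$ and the sets $Z_t$ are convex in $(x,y)$. The function $V_T(\cdot,\xi_{[T]})$ is the convex optimal value function of the last stage problem. The process is known only through a simulator, and we call each draw from it a scenario. The task is to find a first stage decision whose cost is within $\rho$ of the optimum.

### 1.1 Background Review

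For $T=2$, Mehrotra [17, Theorem 25] combined sampled subgradients with Vaidya's volumetric center method [27]. His algorithm succeeds with any prescribed probability. Its sample size is $\rho^{-2}$ times a polynomial in $n$ and in bounds on the data, and its work is proportional to the sample size. With one processor per scenario, it runs in polynomial time. The dependence on $n$ has since been reduced for cutting plane methods [6, 16]. Stochastic approximation attains the optimal two-stage sample size $O(\Lambda^2/\rho^2)$ [18, 28].

For $T\ge3$ the general bounds lose the $\rho^{-2}$ rate. The conditional sample average method uses $\tilde O((n\Lambda^2/\rho^2)^{T-1})$ scenarios (Shapiro and Nemirovski [24], Shapiro [23]). Swamy and Shmoys [25] obtain polynomial bounds for a class of linear problems with fixed $T$ by analyzing approximate subgradients recursively.

The closest earlier result is the dynamic stochastic approximation method of Lan and Zhou [12]. It uses $O(\rho^{-4})$ scenarios for three stages and $O(\rho^{-2(T-1)})$ in general, with no explicit dependence on $n$. Lan and Shapiro [11] survey these methods, together with those that need stagewise independence.

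Multilevel Monte-Carlo [9, 5, 21] restores a rate close to $\rho^{-2}$ in related problems. Syed and Wang [26] estimate repeatedly nested expectations. Şen, Hu and Kuhn [22] optimize nested compositions of conditional expectations under regularity conditions. Beck et al. [1] apply multilevel ideas to Bellman equations with finitely many actions.

There is a computational obstacle to using this technique for MSCP. A multilevel estimate of $Q_t$ contains differences of convex functions. It need not be convex, and minimizing it by enumeration takes time exponential in $n$. Multilevel gradient methods [10] avoid this, but they need the gradients at successive levels to be close. Near a kink, two very accurate subgradients can be far apart.

### 1.2 Contributions of this paper

We remove the restriction to two stages from Mehrotra's theorem and keep the rate $\rho^{-2}$, in computation as well as in sampling. Under the assumptions of Section 2.2, Theorem 8 gives an algorithm that uses an expected

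$$N=O(\ell)\,\big(O(n\ell^5)\big)^{T-2}\,\Lambda^2/\rho^2$$

scenarios, where $\ell$ is the logarithmic term defined in (1). Its expected cost is $N(C+\mathrm{poly}(n,\ell))$, where $C$ is the cost of a last stage solve. The theorem also extends Mehrotra's parallel time bound to every fixed $T$, at the price of $(O(n\ell))^{T-1}$ times as many scenarios.

Up to logarithms, $N$ is smaller than $(\Lambda/\rho)^{2(T-1)}$ by the factor $(\Lambda^2/(n\rho^2))^{T-2}$. The gain is therefore for $T\ge3$ and $\rho$ below $\Lambda/\sqrt n$. For $T=2$ we recover known bounds. Theorem 9 shows that, for small $\rho$, the requirement of polynomial time costs only logarithmic factors in the sample size.

The main idea is to use disagreement between levels. If two $\delta$-accurate subgradients of one scenario differ by much more than $\delta$ in a local norm, they reveal a kink. We stop refining that scenario, which biases the estimate. We also add the kink to a convex penalty, which shrinks the region being searched. The shrinking pays for the bias.

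Several ingredients are borrowed. Random selection of a level is from [21]. We use continuous exponential weights and a determinant potential as in [8, 2]. Paying for bias with curvature, and restricting the search to a shrinking region, have precedents in bandit convex optimization [3, 13]. Passing approximate subgradients between stages is from [25, 12]. The observation that a sampled cut need only be accurate in one fixed direction appears in [16].

### 1.3 Organization of this paper

Section 2 states the assumptions and shows how solving one stage gives a cut for the preceding stage. Section 3 develops the multilevel cut method for a single stage. Section 4 assembles the algorithms for MSCP and proves the main theorem. Section 5 gives the lower bound.

### 1.4 Notation

We write $\|x\|$ for the two-norm and $\|x\|_A=\sqrt{x^TAx}$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. The oscillation of a function on a set is its supremum minus its infimum. For an event $\mathcal G$, $E[U;\mathcal G]$ is the expectation of $U$ times the indicator of $\mathcal G$. Constants in $O(\cdot)$ and degrees in $\mathrm{poly}(\cdot)$ are absolute. The notation $\tilde O(\cdot)$ hides logarithmic factors and factors that depend only on $T$.

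## 2 Multistage Stochastic Convex Program

### 2.1 Problem Definition

The stage $t$ decision lies in a compact convex set $X_t\subset\Re^{n_t}$, where $n_t\le n$ for $t\le T-1$. The set $X_0$ is a single point and $\xi_1$ is deterministic. The dimension of the last stage problem is unrestricted. We are given an accuracy $0<\rho\le\Lambda$ and a success probability $0<\wp<1$.

### 2.2 Technical Assumptions

**A0.** Given $\xi_{[t]}$, the simulator returns independent draws of $\xi_{t+1}$ from its conditional law. All functions and routines are measurable, and all expectations in MSCP are finite.

**A1.** Each $Z_t(\xi_{[t]})\subseteq X_{t-1}\times X_t$ is compact and convex, and it projects onto $X_{t-1}$. It is given as the one-to-one affine image of a convex body in $\Re^d$, $0\le d\le2n$. This body contains the unit ball and lies in the ball of radius $2^L$. The function $c_t(\cdot,\cdot,\xi_{[t]})$ is finite valued and convex, with oscillation at most $2^L\Lambda$ on $Z_t(\xi_{[t]})$.

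**A2.** Each $V_{t+1}(\cdot,\xi_{[t+1]})$ is $G_t$-Lipschitz on $X_t$, and $X_t$ has diameter at most $D_t$. These constants are known, and $G_tD_t\le\Lambda$.

**A3.** Solving a last stage problem costs $C$ and returns a subgradient of $V_T$ with norm at most $G_{T-1}$. For $t<T$ we can evaluate $c_t$ and a subgradient of it, and we can separate points from the body in A1. Each such call, each random draw and each real arithmetic operation counts as one operation.

Assumption A1 allows equality constraints. Volumes and densities on $Z_t$ always refer to the body in A1.

Let $a_0$ be a sufficiently large absolute constant, and let $\ell$ be the least positive integer with

$$\ell\ \ge\ L+\log_2\frac{\Lambda}{\rho(1-\wp)}+a_0T\log_2(2n\ell).\tag{1}$$

Then $\ell=O\big(L+\log\frac{\Lambda}{\rho(1-\wp)}+T\log(2nT)\big)$. In the proofs of Sections 2 to 4 we divide stage $t$ decisions by $D_t$ and all costs by $\Lambda$. All diameters and Lipschitz constants in A2 are then at most 1.

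### 2.3 Properties of the Recourse Function

By backward induction, $V_t$ and $Q_t$ are convex, and each $Q_t$ is 1-Lipschitz.

A random vector $g$ with $\|g\|\le1$ is a **$\delta$-cut** of a convex function $V$ at $\bar x$ if, for every fixed $x$ in its domain,

$$\mathrm{Prob}\big(g^T(x-\bar x)>V(x)-V(\bar x)+\delta\big)\le4^{-\ell}.$$

The exceptional event may depend on $x$.

Fix a stage $t$, a history and a point $\bar x\in X_{t-1}$. Write $Z=Z_t$, $X=X_t$, $Q=Q_t$ and $z=(x,y)$. The **stage problem** is to minimize over $Z$ the function

$$f(z)=\psi(z)+Q(y),\qquad \psi(z)=c_t(x,y)+\|x-\bar x\|.$$

Let $z^*=(x^*,y^*)$ be a minimizer and let $f^*=f(z^*)$. Since $V_t$ is 1-Lipschitz, $f^*=V_t(\bar x)$. For $t=1$ this is the original problem.

A **$\delta$-solution** is a random pair consisting of a convex function $M$ on $X$ and a point $\hat z\in Z$. For every fixed $y\in X$, with probability at least $1-4^{-\ell}$, it must satisfy

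$$M(y)-\min_Z(\psi+M)\le Q(y)-f^*+\delta\quad\text{and}\quad f(\hat z)\le f^*+\delta.\tag{2}$$

**Lemma 1** *Let $(M,\hat z)$ be a $\delta$-solution. There is a vector $g$ with $\|g\|\le1$ and*

$$\min_Z\,[c_t(x,y)+M(y)-g^T(x-\bar x)]\ \ge\ \min_Z(\psi+M)-\delta.\tag{3}$$

*Every such $g$ is a $2\delta$-cut of $V_t$ at $\bar x$.*

**Proof.** By the minimax theorem, the maximum of the left side of (3) over the unit ball is $\min_Z(\psi+M)$. This gives existence. Now fix $x$, and let $y$ attain $V_t(x)$. By (3) and (2), with probability at least $1-4^{-\ell}$,

$$g^T(x-\bar x)\le c_t(x,y)+M(y)-\min_Z(\psi+M)+\delta\le V_t(x)-V_t(\bar x)+2\delta.\qquad\square$$

## 3 Multilevel Cut Method

In this section we compute a $\delta$-solution of one stage problem, for $\delta\le1$. Write $Q=E[V]$, where $V$ is the value function of the next stage at a random scenario. The parameters are

$$\kappa=6400,\qquad\lambda=\frac1{2\kappa^2},\qquad\theta=\frac1{400\ell},\qquad\mathcal E=\frac{400n\ell^3}{\lambda},\qquad R=100\,\mathcal E.$$

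Let $\epsilon=2^{-I}$ be the largest power of $1/2$ not exceeding $\lambda^2\delta/(4800\ell)$. Set

$$\delta_i=2^{-i},\qquad\eta=\lambda\epsilon,\qquad K=n\ell^2/\epsilon^2.$$

These choices give

$$3\mathcal E/(\eta K)\le\delta/4.\tag{4}$$

We assume $\epsilon\ge2^{-\ell}$, so that $I\le\ell$ and $K\le2^{3\ell}$. We also assume the following for some $B\ge1$. Both assumptions are verified in Section 4.3.

**H.** For every scenario, every point of $X$ and every $\delta'\in[\epsilon/3,1]$, a $\delta'$-cut of $V$ can be generated from an expected number of at most $B/\delta'^2$ further scenarios.

### 3.1 Properties of Log-concave Densities

The next proposition collects the known results that we use.

**Proposition 2**

*(i) [15, Lemmas 5.5 and 5.7] A real log-concave variable $U$ with mean 0 and variance 1 has density at most 1, and $\mathrm{Prob}(|U|>s)\le e^{1-s}$.*

*(ii) [7, 14, 15] Let a convex body in $\Re^d$ be given by a membership oracle, lie in the ball of radius $2^b$, and contain a known ball of radius $2^{-b}$. Let $F$ be a convex function on it, with oscillation at most $2^b$, that can be evaluated to any requested precision. Each of the following takes $\mathrm{poly}(d,b)$ oracle calls and operations:*

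- *minimizing $F$ within $2^{-b}$;*
- *sampling the density proportional to $e^{-F}$ within total variation distance $2^{-b}$;*
- *finding, with probability at least $1-2^{-b}$, a matrix $\Sigma$ with $\mathrm{Cov}\preceq\Sigma\preceq4\,\mathrm{Cov}$, where $\mathrm{Cov}$ is the covariance of that density.*

*(iii) [20] The average of $m$ martingale differences of two-norm at most 1 has norm at least $s$ with probability at most $2e^{-ms^2/2}$.* $\square$

Until the proof of Theorem 8, we treat the samples in (ii) as exact and the covariance estimates as always successful.

Let $U$ be log-concave with mean 0 and standard deviation $s\le1/7$. For every real $u$, part (i) gives

$$E[e^U]\le e^{s^2},\qquad E[e^{-|U-u|}]\le e^{-s/10}.\tag{5}$$

Indeed, $E|U|^j\le e\,j!\,s^j$, so the first expectation is at most $1+s^2/2+es^3/(1-s)\le1+s^2$. Also $|U-u|\ge s/4$ with probability at least $1/2$, so the second is at most $(1+e^{-s/4})/2\le e^{-s/10}$.

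### 3.2 Sampling a Cut

Let $p$ be a density on $Z$, and let $\mu$ be the mean of $y$ under $p$. Let $\|\cdot\|_*$ be a norm on subgradients. The following routine returns a vector $\hat g$, an indicator $\iota$, and a convex function $\phi\ge0$.

**Algorithm 1 (Sampled Cut).**

**Step 1. (Choose a level)** Choose $i\in\{1,\dots,I\}$ with probability $4^{-i}$. With the remaining probability, return $\hat g=0$, $\iota=0$, $\phi=0$.

**Step 2. (Generate cuts)** Draw one scenario, with value function $V$. Set $g^0=0$. For $j=1,\dots,i$, let $\mu^j$ be the average of $y$ over $36\ell4^j$ samples from $p$, and let $g^j$ be a $(\delta_j/3)$-cut of $V$ at $\mu^j$.

**Step 3. (Stop at the first disagreement)** Let $\tau$ be the first $j$ with $\|g^j-g^{j-1}\|_*>\kappa\delta_j$, or $\infty$ if there is none. Set $\Delta^j=g^j-g^{j-1}$ for $j<\tau$ and $\Delta^j=0$ for $j>\tau$. If $\tau$ is finite, set

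$$\Delta^\tau=\alpha(g^\tau-g^{\tau-1}),\qquad\alpha=\frac{\kappa\delta_\tau}{2\|g^\tau-g^{\tau-1}\|_*}<\frac12.$$

Let $\hat g=4^i(1-2^{i-I-1})\Delta^i$.

**Step 4. (Record a kink)** If $\tau=i$, then with probability $2^i\epsilon$ set

$$\iota=1,\qquad h=\lambda2^i\Delta^i/16,\qquad\phi(y)=|h^T(y-\mu^i)|+\lambda.$$

In all other cases set $\iota=0$ and $\phi=0$.

We put $h=0$ when $\iota=0$. By construction, $\|\Delta^j\|_*\le\kappa\delta_j$, $\|\Delta^j\|\le2$ and $\|\Delta^\tau\|\le1$. Therefore

$$\|\hat g\|_*\le\kappa/\epsilon,\quad E\|\hat g\|_*^2\le\kappa^2I,\quad\|h\|_*=200\lambda\iota,\quad\eta\|\hat g\|\le1/\epsilon,\quad\|h\|\le1/\epsilon.\tag{6}$$

The next lemma is the central estimate. Its proof bounds both the noise and the penalty at a point $y$ by the slack that the cuts have at $y$.

**Lemma 3** *Fix $y\in X$. Let $r\ge1$ satisfy $|g^T(y-y')|\le r\|g\|_*$ for all $g$ and all $(x',y')$ in the convex hull of the support of $p$. Define*

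$$W(y)=\eta\hat g^T(y-\mu)+4\phi(y)-10\lambda\iota+2\eta^2\|\hat g\|_*^2.$$

*Then*

$$E\exp\Big(\frac{W(y)-\eta(Q(y)-Q(\mu))-4\eta I\epsilon}{r}\Big)\le1.$$

**Proof.** For the analysis, generate $g^1,\dots,g^I$ before choosing $i$. Then $\tau$ and all the $\Delta^j$ are independent of $i$, and the law of the output is unchanged. Put $u=y-\mu$ and define the slacks

$$s_j=V(y)-V(\mu)-(g^j)^Tu+\delta_j\ge-2,\qquad j=0,\dots,I.$$

Let $\mathcal G$ be the event that every $s_j\ge0$ and every $\|\mu^j-\mu\|\le\delta_j/3$. We always have $s_0\ge0$. Moving a cut from $\mu^j$ to $\mu$ changes its error by at most $2\|\mu^j-\mu\|$. Proposition 2(iii) and the definition of a cut therefore give

$$\mathrm{Prob}(\mathcal G^c)\le2I4^{-\ell}\le\epsilon/2.$$

For $j<\tau$ let $(\tilde g^j,\tilde s_j,\tilde\delta_j)=(g^j,s_j,\delta_j)$. For $j\ge\tau$ let this triple be

$$(1-\alpha)(g^{\tau-1},s_{\tau-1},\delta_{\tau-1})+\alpha(g^\tau,s_\tau,\delta_\tau).$$

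Then $\tilde g^j=\Delta^1+\dots+\Delta^j$ and

$$(\tilde g^j)^Tu=V(y)-V(\mu)-\tilde s_j+\tilde\delta_j.\tag{7}$$

Let $\omega_0=\epsilon$ and $\omega_j=2^{j-1}\epsilon$ for $1\le j\le I$. These weights sum to 1, and $E\hat g=\sum_j\omega_jE\tilde g^j$. Define the nonnegative numbers

$$S=E\Big[\sum_j\omega_j\tilde s_j;\mathcal G\Big],\qquad\beta=E[\delta_\tau;\tau\le I],\qquad\Theta=\eta(S+\beta+I\epsilon).$$

*The mean.* We have $\sum_j\omega_j\delta_j=\epsilon(1+I/2)$, and $\tilde\delta_j\le2\delta_\tau$ for $j\ge\tau$. The slacks on $\mathcal G^c$ contribute at most $\epsilon$. Since $I\ge2$, (7) gives

$$E[\hat g^Tu]\le Q(y)-Q(\mu)-S+2\beta+2I\epsilon.\tag{8}$$

*The second moment.* On $\mathcal G$, (7) gives $|(\Delta^j)^Tu|\le\tilde s_{j-1}+\tilde s_j+\delta_j$. Hence

$$E|(\Delta^j)^Tu|\le E[\tilde s_{j-1}+\tilde s_j;\mathcal G]+2\delta_j.$$

We also have $|(\Delta^j)^Tu|\le\kappa\delta_jr$ in all cases. It follows that

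$$E[(\hat g^Tu)^2]\le\kappa r\sum_{j=1}^I2^jE|(\Delta^j)^Tu|\le\kappa r(6S/\epsilon+2I).\tag{9}$$

*The penalty.* We have $E\iota=\sum_j4^{-j}2^j\epsilon\,\mathrm{Prob}(\tau=j)=\epsilon\beta$. On $\mathcal G\cap\{\tau\le I\}$, the inequality $\alpha<1/2$ gives

$$|(\Delta^\tau)^T(y-\mu^\tau)|\le\alpha(s_{\tau-1}+s_\tau+\delta_\tau)+\delta_\tau/3\le\tilde s_I+\delta_\tau.$$

Since $\omega_I=1/2$, we have $E[\tilde s_I;\mathcal G]\le2S$. Thus

$$E\phi(y)=\frac\eta{16}E\big[|(\Delta^\tau)^T(y-\mu^\tau)|;\tau\le I\big]+\eta\beta\le\frac\Theta8+\eta\beta.\tag{10}$$

*Combining the bounds.* By (6), $2\eta^2E\|\hat g\|_*^2\le\eta I\epsilon$. Together with (8), (10) and $10\lambda E\iota=10\eta\beta$, this gives

$$EW(y)\le\eta(Q(y)-Q(\mu))+4\eta I\epsilon-\Theta/2.$$

Each of the four terms of $W(y)$ has absolute value at most $\lambda\kappa r$. By (9), the first has second moment at most $6\lambda\kappa r\Theta$. The other three have absolute means at most $4.5\Theta$, $10\Theta$ and $\Theta$. Consequently $|W(y)|\le r$ and

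$$E[W(y)^2]\le86\lambda\kappa r\Theta\le r\Theta/2.$$

The inequality $e^v\le1+v+v^2$ for $|v|\le1$ now gives $Ee^{W(y)/r}\le\exp((EW(y)+\Theta/2)/r)$. The lemma follows. $\square$

### 3.3 The Method and its Convergence

**Algorithm 2 (Multilevel Cut Method).**

**Input.** A stage problem and $\delta$. Set $H_0=0$, and let $A_0$ be the identity matrix. Perform Steps 1 to 4 for $k=1,\dots,K$.

**Step 1. (Center)** Let $p_k$ be the density on $\mathcal P_{k-1}=\{z\in Z\mid H_{k-1}(y)\le R\}$ proportional to

$$\exp\Big(-\eta k\psi(z)-\eta\sum_{j<k}\hat g_j^Ty-H_{k-1}(y)\Big).$$

Compute $\Sigma_k$ with $\mathrm{Cov}_{p_k}(y)\preceq\Sigma_k\preceq4\,\mathrm{Cov}_{p_k}(y)$. Draw one further sample $(x_k,y_k)$ from $p_k$.

**Step 2. (Sample a cut)** Run Algorithm 1 with the density $p_k$ and the norm $\|g\|_k^2=g^T(\Sigma_k+A_{k-1}^{-1})g$. Call its output $\hat g_k,\iota_k,h_k,\phi_k$.

**Step 3. (Update)** Set $H_k=H_{k-1}+\phi_k$ and $A_k=A_{k-1}+\theta^2h_kh_k^T$.

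**Step 4. (Failure check)** Minimize $H_k$ over $Z$ within 1. If the value found exceeds $R/2$, STOP and return $M=0$ with any point of $Z$.

**Output.** Return

$$M(y)=\frac1K\sum_k\hat g_k^Ty+\frac{3}{\eta K}H_K(y),$$

and a point $\hat z$ that minimizes $\psi(z)+\|y-\bar y\|$ over $Z$ within $\delta/4$, where $\bar y=\frac1K\sum_ky_k$.

Let $\mu_k$ and $\bar\psi_k$ be the means of $y$ and $\psi$ under $p_k$. Put $f_k=\bar\psi_k+Q(\mu_k)$. By Jensen's inequality, $f_k\ge f^*$. The analysis uses the convex functions

$$\Gamma_k(y)=H_k(y)+\sum_{j\le k}\big[\eta\hat g_j^T(y-\mu_j)-\eta\bar\psi_j-10\lambda\iota_j+2\eta^2\|\hat g_j\|_j^2\big],$$

$$\Psi_k(z)=\eta k\psi(z)+\Gamma_k(y).$$

By (6), $H_k$ and $\Psi_k$ have oscillation at most $2^{5\ell}$ on $Z$. The next two lemmas apply to every iteration $k$ that is executed.

**Lemma 4** *If $z\in Z$ and $H_k(y)\le R-1$, then $\Psi_k(z)\ge-\mathcal E$.*

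**Proof.** Let $v_k=\mathrm{vol}(Z)^{-1}\int_{\mathcal P_k}e^{-\Psi_k}$, so that $v_0=1$. The density $p_k$ is proportional to $e^{-\Psi_{k-1}-\eta\psi}$ on $\mathcal P_{k-1}$, and $\mathcal P_k\subseteq\mathcal P_{k-1}$. Therefore

$$\frac{v_k}{v_{k-1}}\le e^{10\lambda\iota_k-2\eta^2\|\hat g_k\|_k^2}\ \frac{E_{p_k}e^{-\eta\hat g_k^T(y-\mu_k)-\phi_k(y)}}{E_{p_k}e^{\eta(\psi-\bar\psi_k)}}.$$

The denominator is at least 1. Linear images of $p_k$ are log-concave. By the Cauchy–Schwarz inequality, (5) and (6), the numerator is at most

$$\exp\big(2\eta^2\|\hat g_k\|_k^2-\|h_k\|_{\Sigma_k}/20\big).$$

If $\iota_k=1$, then $\|h_k\|_k=200\lambda$, and so

$$\|h_k\|_{\Sigma_k}\ge\frac{\|h_k\|_{\Sigma_k}^2}{200\lambda}=200\lambda-\frac{\|h_k\|^2_{A_{k-1}^{-1}}}{200\lambda}.$$

In both cases $\ln(v_k/v_{k-1})\le\|h_k\|^2_{A_{k-1}^{-1}}/(4000\lambda)$.

We have $\det A_j/\det A_{j-1}=1+\theta^2\|h_j\|^2_{A_{j-1}^{-1}}\le2$. Also $\ln\det A_k\le n\ln(1+K\theta^2/\epsilon^2)\le4n\ell$. Hence

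$$\ln v_k\le\frac{2\ln\det A_k}{4000\lambda\theta^2}\le\frac{320n\ell^3}\lambda.$$

On the set $z+2^{-5\ell}(Z-z)$, the functions $H_k$ and $\Psi_k$ exceed their values at $z$ by at most 1. This set therefore lies in $\mathcal P_k$. Its relative volume is at least $e^{-7n\ell}$. Thus $\ln v_k\ge-\Psi_k(z)-1-7n\ell$, and the claim follows. $\square$

**Lemma 5** *Fix $y\in X$. With probability at least $1-6\ell e^{-2\ell}$, simultaneously for all $k$,*

$$\Gamma_k(y)+2H_k(y)\le\eta\sum_{j\le k}(Q(y)-f_j)+2\mathcal E.\tag{11}$$

**Proof.** Let $(x',y')\in\mathcal P_{k-1}$. Since $|h_j^T(y-y')|\le\phi_j(y)+\phi_j(y')$, we have

$$\|y-y'\|_{A_{k-1}}\le1+\theta\sum_{j<k}|h_j^T(y-y')|\le r_k,\qquad r_k=1+\theta(R+H_{k-1}(y)).\tag{12}$$

Lemma 3 thus applies at iteration $k$, conditionally on the past, with any $r\ge r_k$. The number $r_k$ is known before that iteration, is nondecreasing in $k$, and lies in $[1,2^{5\ell}]$.

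Let $w_j=W_j(y)-\eta(Q(y)-Q(\mu_j))-4\eta I\epsilon$. For each $r=1,2,4,\dots,2^{5\ell}$, the process

$$\exp\Big(\frac1r\sum_{j\le k,\ r_j\le r}w_j\Big)$$

is a nonnegative supermartingale. The probability that it ever exceeds $e^{2\ell}$ is at most $e^{-2\ell}$. Exclude these at most $6\ell$ events. For a given $k$, take $r\in[r_k,2r_k)$. Then

$$\sum_{j\le k}w_j\le4\ell r_k\le4\ell+\mathcal E+H_k(y)/100.$$

Finally, $\sum_{j\le k}W_j(y)=\Gamma_k(y)+3H_k(y)+\eta\sum_{j\le k}\bar\psi_j$, and $4\eta I\epsilon K+4\ell\le\mathcal E$. This proves (11). $\square$

**Theorem 6** *Under H, for every fixed $y\in X$, the output of Algorithm 2 satisfies (2) with probability at least $1-5^{-\ell}$. The expected number of scenarios is $O(Bn\ell^5/\delta^2)$. Apart from generating the cuts in H, the expected number of operations is $\mathrm{poly}(n,\ell)/\delta^2$. At most $O(n\ell^3)$ kinks are recorded.*

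**Proof.** Assume that (11) holds at $y^*$ and at $y$. At $y^*$ it reads

$$\Psi_k(z^*)+2H_k(y^*)+\eta\sum_{j\le k}(f_j-f^*)\le2\mathcal E.\tag{13}$$

We show by induction that $H_k(y^*)\le2\mathcal E$. If this holds for $k-1$, then (6) and (12) give $\phi_k(y^*)\le201\lambda r_k\le\mathcal E$. So $H_k(y^*)\le R-1$, and Lemma 4 applies to $z^*$. With (13) it yields

$$2H_k(y^*)+\eta\sum_{j\le k}(f_j-f^*)\le3\mathcal E.\tag{14}$$

This completes the induction. In particular, the algorithm does not stop in Step 4.

Next we show that

$$\Psi_K+2H_K\ge-\mathcal E\quad\text{on all of }Z.\tag{15}$$

Lemma 4 covers the points where $H_K\le R-1$. At any other point $z'=(x',y')$, let $\sigma=R/(2H_K(y'))<1$. At $(1-\sigma)z^*+\sigma z'$, the value of $H_K$ is at most $2\mathcal E+R/2\le R-1$. Lemma 4, convexity and (13) give $-\mathcal E\le2\mathcal E+\sigma\Psi_K(z')$. Hence $\Psi_K(z')\ge-3\mathcal E/\sigma\ge-H_K(y')$, which proves (15).

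The functions $\eta KM$ and $\Gamma_K+2H_K$ differ by a constant. By (11), (15) and $f_j\ge f^*$,

$$M(y)-\min_Z(\psi+M)\le Q(y)-f^*+3\mathcal E/(\eta K).$$

With (4), this is the first inequality in (2).

For the second, let $m$ be the average of the means of $p_1,\dots,p_K$, and let $\bar\mu$ be its $y$-part. By (14), (4) and convexity, $f(m)\le f^*+\delta/4$. By Proposition 2(iii), $\|\bar y-\bar\mu\|\le\delta/4$ except with probability $e^{-2\ell}$. Since $Q$ is 1-Lipschitz, the point $\hat z=(\hat x,\hat y)$ satisfies

$$f(\hat z)\le\psi(\hat z)+\|\hat y-\bar y\|+Q(\bar y)\le f(m)+2\|\bar y-\bar\mu\|+\delta/4\le f^*+\delta.$$

The total failure probability is at most $(12\ell+1)e^{-2\ell}\le5^{-\ell}$.

It remains to count. At level $i$, Algorithm 1 uses at most $1+9B\sum_{j\le i}4^j\le13B4^i$ scenarios in expectation. An iteration therefore uses at most $13BI$ scenarios and $O(\ell I)$ samples from $p_k$ in expectation. There are $K=O(n\ell^4/\delta^2)$ iterations.

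Each kink adds at least $\lambda$ to $H_k$ everywhere. Step 4 thus limits their number to $R/\lambda=O(n\ell^3)$, and $H_k$ can be evaluated in $\mathrm{poly}(n,\ell)$ operations. Shrinking $Z$ by the factor $2^{-5\ell}$ about the point found in Step 4 gives a known ball inside $\mathcal P_k$. Proposition 2(ii) therefore applies throughout with $b=O(\ell)$. $\square$

## 4 An Algorithm for Multistage Stochastic Convex Programs

### 4.1 The Last Expectation

At stage $T-1$, each scenario gives an exact subgradient. Dual averaging [28] then produces a $\delta$-solution from $K=\lceil36\ell/\delta^2\rceil$ scenarios. We include the argument because (2) is stronger than the usual conclusion.

Fix $y^\circ\in X$, and let

$$F_k(z)=k\psi(z)+\sum_{j\le k}g_j^Ty+\tfrac12\sqrt K\|y-y^\circ\|^2.$$

Here $z_k=(x_k,y_k)$ minimizes $F_{k-1}+\psi$ over $Z$ within $K^{-1/2}$, and $g_k$ is the subgradient at $y_k$ for a new scenario. Comparison with the midpoint of $z$ and $z_k$ shows that

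$$(F_{k-1}+\psi)(z)\ge(F_{k-1}+\psi)(z_k)+\tfrac14\sqrt K\|y-y_k\|^2-2K^{-1/2}.$$

It follows that $\min F_k\ge\min F_{k-1}+\psi(z_k)+g_k^Ty_k-3K^{-1/2}$. Put $M(y)=\frac1K\sum_kg_k^Ty$. Summing over $k$ gives

$$\frac1K\sum_k(\psi(z_k)+g_k^Ty_k)\le\min_Z(\psi+M)+4K^{-1/2}.$$

For fixed $y$, the variable $g_k^T(y-y_k)$ lies in $[-1,1]$ and has conditional mean at most $Q(y)-Q(y_k)$. By Azuma's inequality, except with probability $e^{-2\ell}$,

$$M(y)-\min_Z(\psi+M)\le Q(y)-\frac1K\sum_kf(z_k)+6\sqrt{\ell/K}.$$

This gives the first inequality in (2). At $y=y^*$ the left side is at least $-\psi(z^*)$, which gives the second for $\hat z=\frac1K\sum_kz_k$.

### 4.2 A Parallel Variant Using Volumetric Centers

Algorithm 2 moves its center after every scenario. To obtain a parallel method, we hold the center fixed while sampling and move it by the volumetric center method.

We use Vaidya's theorem [27] in the following form. Start from a box of width $2^{O(b)}$ in $\Re^d$. After $O(db)$ cuts through its query points and $\mathrm{poly}(d,b)$ operations, the method ensures that the set satisfying all cuts contains no ball of radius $2^{-b}$.

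**Lemma 7** *Suppose the assumptions of Section 3 hold. A $3\delta$-solution can be computed from an expected $O(Bn^2\ell^6/\delta^2)$ scenarios, in $\mathrm{poly}(n,\ell)$ rounds of parallel operations and parallel calls to the routine in H. At stage $T-1$, $O(n\ell^2/\delta^2)$ scenarios suffice, with last stage solves in place of those calls.*

**Proof.** Given $\mu\in X$, we first compute $g$ such that, for each fixed $y\in X$,

$$\mathrm{Prob}\big(g^T(y-\mu)>Q(y)-Q(\mu)+\delta\big)\le5^{-\ell}.\tag{16}$$

At stage $T-1$, average $O(\ell/\delta^2)$ exact subgradients. At earlier stages, run Algorithm 2 with $\psi=0$ and with $Z$ replaced by the single point $y=\mu$. Section 3 applies unchanged, with $d=0$. Then (2) reads $M(y)-M(\mu)\le Q(y)-Q(\mu)+\delta$. So a subgradient of the explicit piecewise linear function $M$ at $\mu$ satisfies (16). Its norm is at most $2^{O(\ell)}$.

In this run, Algorithm 1 has the same input until a kink is recorded. Execute $\lceil K/(n\ell^3)\rceil$ copies of it in parallel, and discard those that follow the first recorded kink. The law of the output is unchanged. There are $O(n\ell^3)$ batches and $O(K)$ copies in all.

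Now apply the volumetric center method to $Z$. Use feasibility cuts at query points outside $Z$. At a query point $z_k\in Z$, compute $g_k$ satisfying (16) at $\mu=y_k$, and cut with a subgradient of

$$e_k(z)=\psi(z)-\psi(z_k)+g_k^T(y-y_k).$$

Stop early if this subgradient vanishes along $Z$, since then $e_k\ge0$ on $Z$.

After $O(n\ell)$ queries, $\max_ke_k\ge-\delta$ on $Z$. To see this, suppose all the $e_k$ are below $-\delta$ at some point. Each has oscillation $2^{O(\ell)}$. Shrinking $Z$ about that point gives a ball of radius $2^{-O(\ell)}$ that satisfies every cut, contrary to Vaidya's theorem.

By the minimax theorem and Proposition 2(ii), we can compute convex weights $\pi_k$ with $\min_Z\sum_k\pi_ke_k\ge-2\delta$. These form an accuracy certificate in the sense of [19]. Return $M(y)=\sum_k\pi_kg_k^Ty$ and $\hat z=\sum_k\pi_kz_k$.

With probability at least $1-O(n\ell)5^{-\ell}\ge1-4^{-\ell}$, none of the exceptional events in (16) occurs at $y$ or at $y^*$. Then

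$$M(y)-\min_Z(\psi+M)\le Q(y)-\sum_k\pi_kf(z_k)+3\delta,$$

and the same holds at $y^*$. Both parts of (2) follow as in Section 4.1. $\square$

### 4.3 Convergence and Complexity

We now state the main result in the original units.

**Theorem 8** *Let $T\ge2$, assume A0–A3, and let $\ell$ be given by (1). For an absolute constant $a$, put*

$$N=a\ell\,(an\ell^5)^{T-2}\,\frac{\Lambda^2}{\rho^2}.$$

*(i) There is an algorithm that returns a feasible first stage decision which is $\rho$-optimal with probability at least $\wp$. Its expected number of scenarios, over all stages, is at most $N$. Its expected total cost is at most*

$$N\,(C+\mathrm{poly}(n,\ell)),$$

*where the polynomial does not depend on $T$.*

*(ii) A second algorithm has the same guarantees with $N$ replaced by $(an\ell)^{T-1}N$. With one processor per scenario, its parallel time is at most $(n\ell)^{O(T)}(1+C)$.*

**Proof.** For (i), use Section 4.1 at stage $T-1$ and Algorithm 2 at all earlier stages. A $\delta'$-cut required in H is obtained by computing a $(\delta'/2)$-solution at the next stage and applying Lemma 1. The left side of (3) is concave in $g$, and evaluating it is a convex minimization. Thus $g$ is found in $\mathrm{poly}(n,\ell)$ operations. The algorithm returns the decision $\hat y$ from a $(\rho/\Lambda)$-solution at stage 1.

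The requested accuracy decreases by a factor $O(\ell)$ from one stage to the next. By (1), it always stays above $2^{-\ell}$. Backward induction, using Lemma 1 and Theorem 6, therefore establishes H and (2) at every stage. The failure probability is at most $4^{-\ell}$ at each stage. It does not accumulate, because Lemma 3 already allows for failed cuts.

Let $B_t/\delta^2$ bound the expected number of scenarios for a $\delta$-solution at stage $t$. We may take

$$B_{T-1}=37\ell,\qquad B_t=O(n\ell^5)B_{t+1}.$$

This gives $N$. Each last stage scenario is solved once. The corresponding counts of other operations satisfy

$$P_{T-1}\le\mathrm{poly}(n,\ell),\qquad P_t\le O(n\ell^5)\big(P_{t+1}+\mathrm{poly}(n,\ell)\big).$$

This gives the cost bound.

For (ii), use Lemma 7 at every stage. Now $B_{T-1}=O(n\ell^2)$ and $B_t=O(n^2\ell^6)B_{t+1}$, and the operation count changes in the same way. Each stage multiplies the parallel time by $\mathrm{poly}(n,\ell)$. Sums over a batch take $O(\ell)$ parallel vector additions. The control steps need no more processors than the scenario bound.

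Finally, we remove the convention adopted after Proposition 2. The expected number of calls to its sampling and covariance routines is at most $2^{O(\ell)}$. Choose $b=O(\ell)$ large enough that the actual run can be coupled to the ideal run, with the two agreeing except with probability $4^{-\ell}$. The total failure probability is then at most $2\cdot4^{-\ell}\le1-\wp$. The cost bounds depend only on the level probabilities, the two-norm bounds in (6) and the failure check. They hold whether or not those routines succeed. $\square$

**Remark 1 (Two Stages).** In [17], the subgradient components are bounded by $\nu$ and the variables by $2^{\hat L}$. We may take $\Lambda=2n\nu2^{\hat L}$. Parts (i) and (ii) then use $\tilde O(n^2\nu^24^{\hat L}/\rho^2)$ and $\tilde O(n^3\nu^24^{\hat L}/\rho^2)$ scenarios. The total in [17] has the power $n^8$. These two-stage improvements are known [18, 6].

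**Remark 2 (Source of the Time Bound).** For a given sampled history, the algorithm in (i) requests at most $\ell$ cuts and then discards that history. All the log-concave sampling at one stage is done without consulting later stages. This is why its polynomial cost is added at each stage and not multiplied.

## 5 A Lower Bound on the Number of Scenarios

We now check that additional computation cannot lower the power of $n$ in Theorem 8(i). The construction places hidden signs on a tree, in the spirit of broadcasting on trees [4].

**Theorem 9** *Let $T\ge3$, $L\ge\log_2(2n)$ and $\rho\le10^{-T}\Lambda/\sqrt n$. Suppose an algorithm finds a $\rho$-optimal decision with probability at least $2/3$ on every instance satisfying A0–A3. Then on some instance its expected number of scenarios is at least*

$$2^{-8}(2^{-33}n)^{T-2}\Lambda^2/\rho^2.$$

**Proof.** Scale so that $\Lambda=2$, and put $\gamma=10^{T-2}\rho\le1/(2\sqrt n)$.

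*A code.* A Hamming ball of radius $n/10$ has at most $2^{0.47n}$ points. A maximal binary linear code with minimum distance greater than $n/10$ therefore has at least $2^{0.53n}$ words. Its dual $\mathcal C_+$ has at most $2^{0.47n}$ words. Hence $\mathcal C_+$ has a coset $\mathcal C_-$ at some distance $D>n/10$. Regard both as subsets of $\{\pm1\}^n$.

*The instance.* Let $\xi_2,\dots,\xi_{T-1}$ be independent and uniform on $\{1,\dots,n\}$. The histories form an $n$-ary tree. Give its root a uniformly random sign. A node with sign $b$ gives its children a sign vector $\vartheta$ chosen uniformly from $\mathcal C_b$. At a leaf with sign $b$, let $\xi_T=\pm1$ have mean $\gamma b$.

The first decision $x_1$ is free in $[-1,1]^n$. At stage $t\ge2$, let $s$ be component $\xi_t$ of $x_{t-1}$. Require

$$x_t\in\tfrac{1+s}2\,\mathrm{conv}\,\mathcal C_++\tfrac{1-s}2\,\mathrm{conv}\,\mathcal C_-\quad(t\le T-2),\qquad x_{T-1}=s.$$

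The only cost is $V_T=-\xi_Tx_{T-1}$. For $\vartheta\in\mathcal C_b$, the maximum of $\vartheta^Tx_t$ over the displayed set is $n-D+Dbs$. By induction, at a node with sign $b$,

$$V_t=\text{const}_t-\gamma(D/n)^{T-1-t}\,bs,\qquad2\le t\le T-1.$$

So A2 holds with $\Lambda=2$, and A1 follows from John's theorem.

At the root, $x_1$ has excess cost $\gamma(D/n)^{T-3}\|x_1-\vartheta\|_1/n$. A $\rho$-optimal decision thus has $\|x_1-\vartheta\|_1<D$, and it determines the root sign.

*Information.* The likelihood of the observations below a node $v$, as a function of its sign $b$, is proportional to $1+bm_v$ for some $m_v\in[-1,1]$. Adaptive sampling contributes only factors that do not depend on the signs. If the children of $v$ have values $m_1,\dots,m_n$, this likelihood is proportional to

$$E_{\vartheta\in\mathcal C_b}\prod_j(1+m_j\vartheta_j)=1+\sum_J\pm\prod_{j\in J}m_j.$$

Here $J$ ranges over the supports of the nonzero words dual to $\mathcal C_+$, so $|J|>n/10$.

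Put $q=2^{10}(10\sum_jm_j^2/n)^{1/2}$. If $q\le1/2$, the arithmetic-geometric mean inequality bounds each product in absolute value by $(2^{-10}q)^{|J|}\le2^{-n}q$. The sum is then at most $q$ in absolute value, and $|m_v|\le2q$. The last inequality is trivial if $q>1/2$. Hence

$$m_v^2\le\frac{2^{26}}n\sum_jm_j^2.\tag{17}$$

At a leaf, $m_v=\tanh(u\,\mathrm{artanh}\,\gamma)$, where $u$ is the sum of its observations. The first two derivatives of $\tanh^2$ are bounded by 1 and 2, and $\mathrm{artanh}\,\gamma\le2\gamma$. One observation therefore raises the expectation of $m_v^2$ by at most $6\gamma^2$.

If the expected number of scenarios is $N'$, then (17) gives

$$Em_{\rm root}^2\le6\gamma^2N'(2^{26}/n)^{T-2}.$$

The root sign can be guessed with probability at most $(1+E|m_{\rm root}|)/2$. Success with probability $2/3$ thus requires $Em_{\rm root}^2\ge1/9$. Substituting $\gamma=10^{T-2}\rho$ gives the bound. $\square$

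## 6 Conclusions

For a fixed number of stages and Lipschitz recourse, stochastic convex programs can be solved with sampling and computation both of order $\rho^{-2}$, up to logarithms and a polynomial in the dimension. At high accuracy, the number of scenarios in Theorem 8(i) is optimal up to logarithms and factors depending on $T$.

The parallel algorithm uses more scenarios, by a factor $\tilde O(n^{T-1})$. We do not know whether its parallel time can be combined with the optimal sample size. The constants and powers of $\ell$ have not been optimized, and we make no claim about practical performance.
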